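# THE PRICE OF ONE RANDOM BIAS: LEARNING LOGARITHMIC-DEPTH DECISION TREES IN ALMOST POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much randomness must an input distribution contain before it exposes hidden structure? Smoothed analysis learns decision trees by perturbing all $n$ coordinate biases independently. We use a single perturbation: the target is fixed, one number $p$ is drawn from a fixed interval inside $(0,1)$, and the input bits are IID Bernoulli($p$). For all but an arbitrarily small constant fraction of biases, any given Boolean function of degree $O(\log n)$ is learnable to constant error from $n^{O(\sqrt{\log\log n})}$ random examples in time $n^{O(\log\log n)}$. This includes logarithmic-depth decision trees, for which the best published bound we know is $n^{O(\log n)}$. The learner uses statistical queries (SQs) of tolerance $n^{-O(\sqrt{\log\log n})}$. The order of this exponent is optimal among learners making at most $n^{c\sqrt{\log n}}$ queries, so no polynomial SQ learner exists. When the biases are a common random multiple of a base vector on a grid of mesh $\Theta(1/\log n)$, the worst-case query–precision cost is $n^{\Theta(\log\log n)}$. Depth cannot be replaced by size: trees with $n$ leaves have SQ cost $n^{\Omega(\log n/\log\log n)}$.

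## 1 INTRODUCTION

The cost of learning a sparse target depends on the input law. Under uniform inputs, a depth-$d$ decision tree can hide a parity, and an SQ learner must locate $d$ coordinates together (Blum et al., 1994). Leap theory measures such searches for a fixed link (Abbe et al., 2023; Joshi et al., 2024). Anonymous (2027) calls them *blind jumps*, and shows that one scalar change of the input law removes them from a particular staircase. We ask what one scalar can do for every Boolean target of degree $d$, with $d$ growing.

Let $F$ be the multilinear extension of $f:\{0,1\}^n\to\{-1,1\}$, and put $W_U(p)=\partial_UF(p,\dots,p)$. Up to normalization, this is the correlation between the label and the coordinates $U$ at bias $p$. The chain rule gives

$$W_U'(p)=\sum_{i\notin U}W_{U\cup\{i\}}(p).\tag{1}$$

A correlation that varies with the bias can therefore be extended by one coordinate.

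The difficulty is quantitative. A tree can have $2^{\Theta(d)}$ relevant coordinates and interactions, all governed by the same random number. Avoiding the roots of all these polynomials leaves a distance of only $2^{-\Theta(d)}$. The resulting elementary bound on the correlations is $2^{-\Theta(d^2)}$, which at $d=\log n$ is no better than exhaustive search.

We prove that only $O(d^4)$ of these polynomials matter for any one input, and that they can be chosen independently of $p$. We then use their integer coefficients to gain a square root in the exponent.

### 1.1 Results and contributions

**Theorem 1.1 (One random bias, informal).** *Fix the target before drawing $p$ uniformly from $[\alpha,1-\alpha]$. Treat $\alpha$, the error and the failure probability as small constants.*

(i) *Boolean functions of degree $O(\log n)$ are learnable from $n^{O(\sqrt{\log\log n})}$ examples in time $n^{O(\log\log n)}$. For $O(\log n)$-juntas the time is also $n^{O(\sqrt{\log\log n})}$.*

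(ii) *For trees of depth $\Theta(\log n)$ and SQ learners making at most $n^{c\sqrt{\log n}}$ queries, the optimal tolerance is $n^{-\Theta(\sqrt{\log\log n})}$.*

(iii) *Trees with $n$ leaves have SQ cost $n^{\Omega(\log n/\log\log n)}$, even if every query may choose its own bias in $[\alpha,1-\alpha]$.*

Logarithmic-depth trees and polynomial-size trees both have SQ cost $n^{\Theta(\log n)}$ under uniform inputs. Both have polynomial cost under $n$ independent perturbations. One perturbation separates them. Theorem 3.5 treats unequal biases on a grid, where the bounds on total cost also match.

## 2 BIASES, QUERIES, AND WITNESSES

### 2.1 The one-bias model

Fix $\alpha\in(0,1/2)$ and write $I=[\alpha,1-\alpha]$. Let $\mu_p$ be the law of $n$ independent Bernoulli($p$) bits. An example is $(X,Y)$ with $X\sim\mu_p$ and $Y=f(X)$. The learner knows $n$, $p$ and a bound $d$ on the degree of $F$, where $2\le d\le n$. Decision trees of depth $d$ and $d$-juntas have degree at most $d$. The error of a hypothesis $H$ is $\mu_p\{H\ne f\}$. Time counts real arithmetic operations, and logarithms are natural.

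### 2.2 Statistical queries

An SQ is a function $\phi(x,y)\in[-1,1]$. A legal oracle of tolerance $\tau$ returns $\mathbb E\phi(X,Y)$ to within $\tau$ (Kearns, 1998). Queries in one *batch* are chosen before any of them is answered. A learner making $q$ queries has *query–precision cost* $q/\tau^2$.

### 2.3 Witness polynomials

A restriction $\rho\in\{0,1\}^Q$ fixes the coordinates in $Q$ and gives functions $f_\rho$ and $F_\rho$. For $U$ disjoint from $Q$, define

$$W_{\rho,U}(p)=\partial_UF_\rho(p,\dots,p).$$

This polynomial has integer coefficients and degree at most $d$. It satisfies (1), with the sum over unrestricted coordinates. Orthogonality and Taylor expansion give

$$W_V(p)=\frac{\mathbb E\big[Y\prod_{i\in V}(X_i-p)\big]}{(p(1-p))^{|V|}},\qquad W_{\rho,U}(p)=\sum_{V\subseteq Q}W_{U\cup V}(p)\prod_{i\in V}(\rho_i-p).\tag{2}$$

Only terms with $|U\cup V|\le d$ contribute. Restrictions can thus be simulated even when no example satisfies them.

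## 3 MAIN RESULTS

### 3.1 Low degree: one bias supplies a path

**Theorem 3.1 (Learning under one random bias).** *For every $\alpha$ and $\delta\in(0,1)$ there are a constant $C$ and a randomized SQ learner with the following property. Let $0<\varepsilon\le1/2$, and let $f$ be Boolean of degree at most $d$. For all $p\in I$ outside a set of Lebesgue measure at most $\delta$, which may depend on $f$ and $\varepsilon$, the learner attains error at most $\varepsilon$ with probability at least $0.99$. It uses at most $2d^4+1$ batches, with*

$$q\le \frac{n\,d^{Cd}}{\varepsilon},\qquad \tau=\exp\Big(-Cd\sqrt{\log(d/\varepsilon)}\Big).$$

*An IID implementation uses $N=O(\tau^{-2}d\log n)$ examples and time $O(Nnd^{Cd}/\varepsilon)$. The hypothesis can be evaluated in time $O(nd^{Cd})$. For $d$-juntas, $d^{Cd}$ may be replaced by $2^{Cd}$ throughout.*

### 3.2 Fair coins: the precision is optimal

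**Theorem 3.2 (Precision lower bound).** *For every $\alpha$ and $\delta\in(0,1)$ there are $c,d_0>0$ such that the following holds whenever $d_0\le d\le(\log n)^{3/2}$. Suppose a randomized SQ learner has*

$$q\le n^{c\sqrt d},\qquad \tau\ge\exp\big(-cd\sqrt{\log d}\big).$$

*Then there is one decision tree of depth at most $d$ that defeats it at every $p\in I$ outside a set of measure at most $\delta$. At each such $p$, some legal oracle forces error at least $0.49$ with probability at least $0.99$.*

Taking $d=\Theta(\log n)$ in the two theorems gives the following.

**Corollary 3.3.** *At fixed small error and failure probability, the optimal tolerance for trees of depth $\Theta(\log n)$, among SQ learners with at most $n^{c\sqrt{\log n}}$ queries, is $n^{-\Theta(\sqrt{\log\log n})}$. In particular, no SQ learner has polynomial cost under one random bias.*

### 3.3 Small size: the path disappears

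**Theorem 3.4 (Size lower bound).** *For every $\alpha$ there is $c>0$ such that the following holds for each fixed $\delta$ and all large $n$. If $q$ and $1/\tau$ are at most $n^{c\log n/\log\log n}$, then the conclusion of Theorem 3.2 holds with a tree that has at most $n$ leaves. This remains true if the learner may choose a different bias in $I$ for each query.*

### 3.4 Unequal biases: the full price

Let $\pi\in[1/4,3/4]^n$ have entries that are multiples of $1/B$, for an integer $B$. In the *dropout model*, the bits are independent with $\mathbb P(X_i=1)=t\pi_i$, where $t\in[3/4,1]$. The learner knows $\pi$ and $t$. This is the product law $\pi$ with ones erased at a common rate.

**Theorem 3.5 (Cost under one random dropout rate).** *Replace $p\in I$ by $t\in[3/4,1]$.*

(a) *For every such $\pi$, Theorem 3.1 holds with tolerance $\tau=(\varepsilon/(Bd))^{Cd}$.*

(b) *For $B=d$ and $d_0\le d\le(\log n)^{3/2}$, there is a base vector for which Theorem 3.2 holds under the weaker hypothesis $\tau\ge d^{-cd}$.*

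*Hence, for $B=d=\Theta(\log n)$ and fixed small error and failure probability, the worst-case cost over base vectors and depth-$d$ trees is $q/\tau^2=n^{\Theta(\log\log n)}$.*

## 4 CONSTRUCTIVE LEARNING ALGORITHMS

Put $\Lambda=2d^4$. The first algorithm evaluates $f$ at one point. It calls a *test* that is meant to accept $(\rho,U)$ exactly when $W_{\rho,U}\not\equiv0$.

**Algorithm 4.1 (WitnessPath).** On input $x$, start with $Q=\varnothing$.

1. Begin a *phase* by setting $J=\varnothing$.
2. Let $\rho$ equal $x$ on $Q$ and $0$ on $J$, and set $U=\varnothing$. While the test accepts $(\rho,U\cup\{i\})$ for some $i\notin Q\cup J\cup U$, *select* the least such $i$ and add it to $U$.
3. If $U\ne\varnothing$, add $U$ to $J$ and return to step 2.
4. If $J\ne\varnothing$, add $J$ to $Q$ and return to step 1. Otherwise output the sign of $W_{x_Q,\varnothing}(p)$.

A run that attempts more than $\Lambda$ selections stops and outputs $1$.

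**Algorithm 4.2 (OneBiasLearner).** Use the parameters $\lambda,\xi,N_0$ of Appendix D. Maintain a table of estimates of $W_V(p)$ for $|V|\le d$. When an entry is first needed, estimate it to within $\xi$ by (2), and store zero if the estimate has magnitude at most $\xi$. Compute $\widehat W_{\rho,U}$ from the table by (2), and let the test accept when $|\widehat W_{\rho,U}|\ge\lambda/2$.

Generate $N_0$ points from $\mu_p$ and run WitnessPath on them in parallel. Then freeze the table. The hypothesis runs WitnessPath on the frozen table and reads missing entries as zero.

## 5 RELATED WORK AND SCOPE

**Smoothed learning and the direct predecessor.** Kalai et al. (2009) learn decision trees and DNFs in polynomial time when every bias is perturbed independently. They also learn logarithmic-depth trees when a fresh common bias is drawn for each example. Brutzkus et al. (2020) and Cornacchia et al. (2025) use coordinatewise perturbations to analyze ID3 and gradient methods. Arpe & Mossel (2008) learn $k$-juntas in time $n^{k/r}\,\mathrm{poly}(n,2^k,\gamma^{-k})$ from $r$ biases separated by $\gamma$. Identity (1) is Russo's formula, and we take its use in learning from them. A junta has only $k$ coordinates to discover. Our main task is to keep the number of required witnesses small when the tree has exponentially many.

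**Leaps and distribution design.** Anonymous (2027) combines adaptive rounds with a one-parameter input family, and separates the price of search from the price of measurement. Medvedev et al. (2026) study helpful training distributions in general. Theorem 3.1 gives a path for every low-degree Boolean target, with one new ambient coordinate per step. Corollary 3.3 determines its measurement price.

**Decision trees.** Ehrenfeucht & Haussler (1989) give time $n^{O(d)}$ under every distribution. For uniform juntas, Mossel et al. (2004) and Valiant (2015) improve the constant in the exponent. Blanc et al. (2022) reach $n^{O(\log\log n)}$ for proper learning with membership queries, whereas our examples are passive. Vardi (2026) derives hardness of learning juntas and trees from subexponential LWE.

**Borrowed tools.** The phases of WitnessPath adapt the Nisan–Smolensky degree-reduction argument (see Buhrman & de Wolf, 2002). Lemma C.1 is a discriminant estimate in the style of Mahler (1964). Lemma C.2 is known (Nesterenko, 1974), and we include its short proof. The choice of a small irreducible factor in Lemma E.1 follows Gelfond (1960). The hard instances use the coin constructions of von Neumann (1951) and Hoeffding & Simons (1970).

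**Scope.** The target must be fixed before the bias, so nothing is claimed at a prescribed value such as $p=1/2$. The lower bounds concern SQ learners and trees, and do not apply to $O(\log n)$-juntas. For equal biases we determine the tolerance but not the total cost, whose exponent lies between orders $\sqrt{\log\log n}$ and $\log\log n$. Theorem 3.5 does not cover arbitrary real base vectors.

## 6 CONCLUSION

At constant error, one random bias reduces the time needed for logarithmic-depth trees from $n^{O(\log n)}$ to $n^{O(\log\log n)}$. The reason is that each input needs only a few nonvanishing polynomials. An SQ learner still pays a superpolynomial price, because one tree can contain a separate obstruction for most short intervals of biases. Whether $O(\log n)$-juntas have polynomial cost in this model remains open.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

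# APPENDIX

## A PROOF STRATEGY AND NOTATION

Appendix B analyzes WitnessPath with exact tests. Appendix C bounds nonzero integer polynomials from below, and Appendix D combines the two. Appendix E constructs almost fair coins, which Appendix F uses for the lower bounds. Appendix G treats unequal biases.

Write $1_T$ for the indicator vector of $T$. For a nonzero $P(x)=a\prod_i(x-z_i)\in\mathbb Z[x]$, define the Mahler measure and the *size* by

$$\mathcal M(P)=|a|\prod_i\max(1,|z_i|),\qquad \sigma(P)=\deg P+\log\mathcal M(P).$$

Size is nonnegative and additive over products. Let $\|P\|_1$ be the sum of the absolute values of the coefficients. "Irreducible" means nonconstant and irreducible in $\mathbb Z[x]$.

We use three classical facts.

- **Mahler's inequalities.** $\mathcal M(P)\le\|P\|_1\le2^{\deg P}\mathcal M(P)\le e^{\sigma(P)}$.
- **Block sensitivity** (Nisan & Szegedy, 1994). At any point, a Boolean function of degree at most $d$ has at most $2d^2$ disjoint sets of coordinates such that flipping any one of these sets changes its value.
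- **Markov's polynomial inequality.** A real polynomial of degree at most $\Lambda$ satisfies $\max|P'|\le2\Lambda^2\max|P|$ on $[0,1]$.

The last fact shows that $|P|\ge\frac12\max|P|$ on an interval of length $1/(4\Lambda^2)$. Hence

$$\max_{[0,1]}|P|\le8\Lambda^2\int_0^1|P|.\tag{3}$$

## B A BIAS-INDEPENDENT LEARNING PATH

**Lemma B.1 (Sparsity and size).** *The family $\mathcal S=\{V:W_V\not\equiv0\}$ has at most $8^d$ members. Every nonzero $W_{\rho,U}$ has size at most $3d$.*

*Proof.* Expand $F$ in the characters $\prod_{i\in S}(1-2x_i)$. Since $F$ has integer coefficients and degree at most $d$, its Fourier coefficients are multiples of $2^{-d}$. By Parseval, at most $4^d$ are nonzero. Every member of $\mathcal S$ is a subset of one of the corresponding sets, so $|\mathcal S|\le8^d$.

By Cauchy–Schwarz, the absolute Fourier coefficients sum to at most $2^d$. The absolute monomial coefficients therefore sum to at most $6^d$. The same argument applies to $F_\rho$. Thus $\|W_{\rho,U}\|_1\le6^d$, and the size is at most $d+d\log6\le3d$. □

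The *exact run* on $x$ is WitnessPath with the test that accepts precisely when $W_{\rho,U}\not\equiv0$. Its selections do not depend on $p$. Its *witnesses* are the polynomials $W_{\rho,U\cup\{i\}}$ at the steps where $i$ is selected.

**Lemma B.2 (Short exact runs).** *The exact run makes at most $\Lambda$ selections and outputs $f(x)$.*

*Proof.* Ignore the cap on selections for now.

*Step 2 ends with $U=\varnothing$ exactly when $f_\rho$ is constant.* If $f_\rho$ is constant, all its derivatives vanish. Otherwise $|W_{\rho,\varnothing}(0)|=1$ while $|W_{\rho,\varnothing}(1/2)|<1$. Hence $W'_{\rho,\varnothing}\not\equiv0$, and (1) supplies a coordinate to select.

*A nonempty final $U$ contains a sensitive set.* At termination, $W_{\rho,U}\not\equiv0$ and all its one-coordinate extensions vanish identically. By (1), it is a nonzero constant. Thus $|U|\le d$, and

$$0\ne W_{\rho,U}(0)=\sum_{T\subseteq U}(-1)^{|U\setminus T|}f_\rho(1_T).$$

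Some $T\subseteq U$ therefore has $f_\rho(1_T)\ne f_\rho(0)$.

*Each phase is short.* Throughout a phase, extending $\rho$ by zeros gives the same point $(x_Q,0)$. The successive sets $U$ are disjoint, and each contains a sensitive set at this point. There are at most $2d^2$ of them, so $|J|\le2d^3$.

*There are few phases.* At the end of a phase, setting $J$ to zero makes $F_{x_Q}$ constant. A monomial disjoint from $J$ would survive this substitution unchanged. Hence every nonconstant monomial of $F_{x_Q}$ meets $J$. If $J\ne\varnothing$, then $F_{x_Q}$ is nonconstant, and substituting $x_J$ lowers its degree. At most $d$ phases have $J\ne\varnothing$, which gives at most $2d^4$ selections.

In the last phase $J=\varnothing$. Then $f_{x_Q}$ is constant, and $W_{x_Q,\varnothing}\equiv f(x)$. □

The exact run reads $x$ only at selected coordinates. It therefore partitions the cube into subcubes of codimension at most $\Lambda$, which we call *cells*. All points in a cell have the same witnesses.

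## C INTEGER POLYNOMIALS AT A TYPICAL BIAS

**Lemma C.1 (Root repulsion).** *Let $P$ be irreducible, and suppose all its complex roots are at distance more than $e^{-\ell}$ from $p$, where $\ell>0$. Then*

$$\log(1/|P(p)|)\le\ell+2\sigma(P)\sqrt\ell.$$

*Proof.* Let $m=\deg P$, and let $k(s)$ count the roots within $e^{-s}$ of $p$, for $s>0$. Every pair of roots satisfies

$$|z_i-z_j|\le2\max(1,|z_i|)\max(1,|z_j|).$$

For pairs among the $k(s)$ nearby roots, this holds with an extra factor $e^{-s}$. The discriminant is a nonzero integer, so

$$1\le|a|^{2m-2}\prod_{i\ne j}|z_i-z_j|\le e^{-sk(s)(k(s)-1)}\,2^{m^2}\mathcal M(P)^{2m}.$$

It follows that $sk(s)(k(s)-1)\le\sigma(P)^2$, and hence $k(s)\le1+\sigma(P)/\sqrt s$. Since $|a|\ge1$,

$$\log\frac1{|P(p)|}\le\sum_i\max\Big(0,\log\frac1{|p-z_i|}\Big)=\int_0^\ell k(s)\,ds\le\ell+2\sigma(P)\sqrt\ell.\qquad\square$$

Call $p\in[0,1]$ *$K$-generic* if $|P(p)|\ge e^{-K\sigma(P)^2}$ for every irreducible $P$.

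**Lemma C.2 (Most biases are generic).** *For every $\delta>0$ there is $K\ge3$ such that the points of $[0,1]$ that are not $K$-generic have measure at most $\delta/2$.*

*Proof.* For an integer $j\ge1$, at most $(2e^j+1)^{j+1}\le e^{4j^2}$ nonzero integer polynomials have size at most $j$. Remove all points within $e^{-Aj^2}$ of their roots. The total measure removed is at most $\sum_j2je^{(4-A)j^2}$, which is at most $\delta/2$ for large $A$. At a remaining point, apply Lemma C.1 with $\ell=Aj^2$ and $j=\lceil\sigma(P)\rceil\le2\sigma(P)$. This gives $K=4A+4\sqrt A$. □

**Lemma C.3 (Square-root margin).** *Let $p$ be $K$-generic with $K\ge3$. If a nonzero $P\in\mathbb Z[x]$ has no root within $e^{-\ell}$ of $p$, then*

$$|P(p)|\ge\exp\big(-K\sigma(P)\sqrt\ell\big).$$

*Proof.* Size is additive and the bound is trivial for constants, so we may assume that $P$ is irreducible. If $\sigma(P)\le\sqrt\ell$, genericity gives the bound. Otherwise $\ell\le\sigma(P)\sqrt\ell$, and Lemma C.1 gives it with constant $3$. □

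## D PROOF OF THEOREM 3.1

Take $K$ from Lemma C.2 and set

$$\ell=\log\frac{64d\Lambda^3}{\varepsilon\delta},\qquad \lambda=e^{-3Kd\sqrt\ell},\qquad \xi=\frac{\lambda}{6\cdot8^d},\qquad N_0=\Big\lceil\frac{2\cdot8^d}{\varepsilon}\log(200\cdot8^d)\Big\rceil.$$

Since $p(1-p)\ge\alpha/2$, tolerance $\xi(\alpha/2)^d$ suffices to estimate $W_V(p)$ to within $\xi$. The tolerance in the theorem is smaller than this when $C$ is large.

**Most inputs have safe witnesses.** Call a cell, and each point in it, *bad at $p$* if one of its witnesses has a root within $e^{-\ell}$ of $p$. Otherwise call it *good*. A fixed cell is bad on a set of biases of measure at most $2d\Lambda e^{-\ell}$.

The probability of a cell also depends on $p$. It is a nonnegative polynomial of degree at most $\Lambda$, and these polynomials sum to one. By (3),

$$\sum_{\text{cells }A}\max_{p\in[0,1]}\mu_p(A)\le8\Lambda^2.$$

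Consequently,

$$\int_0^1\mu_p\{x\text{ is bad at }p\}\,dp\le16d\Lambda^3e^{-\ell}=\varepsilon\delta/4.$$

Outside a set of biases of measure at most $\delta$, the bias is therefore $K$-generic and bad points have probability at most $\varepsilon/2$. Fix such a bias.

**Good inputs follow the exact run.** Every stored entry has error at most $2\xi$, and entries outside $\mathcal S$ are exactly zero. The factors $\rho_i-p$ in (2) have magnitude at most one. Thus, whenever the required entries from $\mathcal S$ are present,

$$|\widehat W_{\rho,U}-W_{\rho,U}(p)|\le2\cdot8^d\xi=\lambda/3.$$

The test then rejects every identically zero polynomial. By Lemmas B.1 and C.3, each witness of a good input has magnitude at least $\lambda$ at $p$, so the test accepts it.

Suppose the actual and exact runs on a good input agree so far. If the exact run selects $i$, then all smaller available indices have zero polynomials and are rejected, while $i$ is accepted. If the exact run selects nothing, all indices are rejected. The runs thus agree by induction. The final estimate is within $1/3$ of $f(x)$, so the output is correct. No lower bound is needed on any nonzero polynomial other than the witnesses.

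**The frozen table generalizes.** For $V\in\mathcal S$, let $\theta_V$ be the probability that a random input is good and its exact run needs the entry $V$. With probability at least $0.995$, each $V$ with $\theta_V\ge\varepsilon/(2\cdot8^d)$ is needed by one of the good generated points, and is therefore stored. The remaining members of $\mathcal S$ affect good inputs of total probability at most $\varepsilon/2$. On all other good inputs, the preceding induction applies to the frozen table. The total error is at most $\varepsilon$.

**Resources.** Let $R$ be the set of coordinates selected so far in a run. Until the next selection, only entries $V\subseteq R\cup\{i\}$ with $i\in[n]$ and $|V|\le d$ are needed. These fit in one batch. A run therefore uses at most $\Lambda+1$ batches and $(n+1)(\Lambda+1)^d$ entries, and takes time $nd^{O(d)}$. The $N_0$ runs share their batches.

For a $d$-junta, all entries containing an irrelevant coordinate are zero. Only relevant coordinates are selected, so $(\Lambda+1)^d$ becomes $2^d$.

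All queries belong to a fixed family of at most $(n+1)^d$ bounded functions. By Hoeffding's inequality, $O(\tau^{-2}d\log n)$ examples answer all of them legally with probability at least $0.995$. This proves the IID statement. □

## E ALMOST FAIR COINS FROM FEW BITS

**Lemma E.1 (Quadratically accurate coins).** *For every $\alpha$ and $K\ge3$ there are $c,m_0>0$ with the following property. If $p\in I$ is $K$-generic and $m\ge m_0$, then some $\gamma:\{0,1\}^m\to\{-1,1\}$ satisfies $|\mathbb E_p\gamma|\le e^{-cm^2}$.*

*Proof.* **A small irreducible polynomial.** Let $\nu\ge3$ be an integer. More than $2^{\nu(\nu+1)}$ polynomials have degree at most $\nu$ and coefficients in $\{0,\dots,2^\nu\}$. Their values at $p$ lie in $[0,(\nu+1)2^\nu]$. Some nonzero difference $G$ of two of them therefore has

$$|G(p)|\le(\nu+1)2^{-\nu^2}\le e^{-\nu^2/2},\qquad\sigma(G)\le3\nu.$$

By additivity of size, some irreducible factor $P$ satisfies $\log|P(p)|\le-\nu\sigma(P)/6$. Genericity then gives

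$$\frac{\nu}{6K}\le\sigma(P)\le3\nu,\qquad|P(p)|\le e^{-\nu^2/(36K)}.\tag{4}$$

**Approximating an arbitrary number.** For large $\nu$, apply (4) at $\nu$ and at $\lfloor\nu/(19K)\rfloor$. The resulting polynomials $P_1,P_2$ have different sizes, so they are coprime. Both satisfy $\|P_j\|_1\le e^{3\nu}$ and $|P_j(p)|\le e^{-c_1\nu^2}$, where $c_1>0$ depends only on $K$.

By coprimality, the polynomials

$$x^iP_1\quad(0\le i<\deg P_2),\qquad x^iP_2\quad(0\le i<\deg P_1)$$

form a real basis for the polynomials of degree below $\deg P_1+\deg P_2$. This number is at most $E:=6\nu$. Expand any constant $T\ge0$ in this basis, and round its coordinates to integers. We obtain $R\in\mathbb Z[x]$ with

$$\deg R\le E,\qquad\|R\|_1\le T+Ee^{3\nu},\qquad|R(p)-T|\le Ee^{-c_1\nu^2}.\tag{5}$$

**A Boolean realization.** Take $\nu=\lfloor\kappa m\rfloor$, for a small $\kappa>0$ depending on $\alpha$. Start by accepting $\lfloor\binom mw/2\rfloor$ strings of each weight $w$. The acceptance probability is $1/2-\Delta$, where $0\le\Delta\le(m+1)(1-\alpha)^m$.

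Let $w_0$ be a mode of $\mathrm{Bin}(m-E,p)$, and put $\omega=p^{w_0}(1-p)^{m-E-w_0}$. Then

$$\omega\le(1-\alpha)^{m-E},\qquad\omega\binom{m-E}{w_0}\ge\frac1{m+1}.$$

Apply (5) with $T=\Delta/\omega$. Using $x^i=x^i(x+(1-x))^{E-i}$, write

$$R(x)=\sum_{j=0}^Er_jx^j(1-x)^{E-j},\qquad r_j\in\mathbb Z,\quad|r_j|\le2^E\|R\|_1.$$

For small $\kappa$ and large $m$,

$$\omega|r_j|\le2^E\big(\Delta+Ee^{3\nu}\omega\big)\le\frac1{4(m+1)}.$$

Hence $|r_j|\le\frac14\binom{m-E}{w_0}\le\frac14\binom m{w_0+j}$. We can therefore change the number of accepted strings of weight $w_0+j$ by $r_j$, for every $j$.

The acceptance probability becomes $1/2+\omega(R(p)-T)$. Let $\gamma=1$ on accepted strings and $\gamma=-1$ elsewhere. The bound follows from (5). □

## F STATISTICAL-QUERY LOWER BOUNDS

### F.1 Hiding a target

Consider a function of $n_0$ latent bits. Reserve $n_0$ disjoint bins of $b=\lfloor n/n_0\rfloor$ coordinates. Place each latent bit independently and uniformly in its own bin. The input law is a product measure with a constant bias in each bin. Write $g^{<k}$ for the part of $g$ of degree below $k$ in the orthonormal product basis.

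**Lemma F.1 (Hidden remainder).** *Suppose $f=h+vg$, where $h,v,g$ take values in $[-1,1]$. Suppose $h$ and $v$ depend on one set of latent bits, $g$ depends on the others, and $\|g^{<k}\|_2\le\tau/2$. For every $q$-query learner there are legal oracles of tolerance $\tau$ under which its error is at least $(1-\mathbb E|h|-\tau)/2$, except with probability*

$$4(q+1)b^{-k}\tau^{-2}$$

*over the placement and the learner's coins.*

*Proof.* Write a query as $\phi_0(x)+y\phi_1(x)$, where $|\phi_1|\le1$. Its *ideal answer* is $\mathbb E[\phi_0+h\phi_1]$. The oracle returns this answer when it is legal, and the true expectation otherwise.

Fix the coins and the placement of the first set of bits. The queries and the final hypothesis $H$ along the ideal transcript are now fixed. Let $\psi_0$ be $H$ or one of the functions $\phi_1$. Let $\psi$ be the conditional expectation of $\psi_0v$ given the coordinates in the remaining bins. Then $\|\psi\|_2\le1$ and

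$$\mathbb E[\psi_0(f-h)]=\langle\psi,g\rangle.$$

Degrees below $k$ contribute at most $\tau/2$ in magnitude. By Cauchy–Schwarz, the square of the remaining contribution is at most $\sum\widehat\psi(S)^2$, where the sum is over sets $S$ of at least $k$ coordinates, all occupied by latent bits. Each such set is fully occupied with probability at most $b^{-k}$. The sum therefore has expectation at most $b^{-k}$, and it exceeds $\tau^2/4$ with probability at most $4b^{-k}\tau^{-2}$.

Take a union bound over the $q+1$ functions. Outside this event, all ideal answers are legal and $\mathbb E[Hf]\le\mathbb E|h|+\tau$. □

We use one consequence of orthogonality. Let $\Gamma$ be a product of $M\ge2k$ copies of a $\pm1$-valued function $\gamma$ on disjoint bits, with $|\mathbb E\gamma|\le\beta\le1$. A set of fewer than $k$ bits misses at least $M/2$ copies. Grouping coefficients by the copies they meet gives

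$$\|\Gamma^{<k}\|_2^2\le2^M\beta^M.\tag{6}$$

This bound persists when $\Gamma$ is multiplied by a $[-1,1]$-valued function of other bits.

### F.2 Proof of Theorem 3.2

Set $L=\lfloor\sqrt d/2\rfloor$ and $k=\lfloor\alpha L/2\rfloor$. Throughout, $d$ is large in terms of $\alpha$ and $\delta$.

**Gates.** A gate reads $L$ pairs of bits. Call a pair discordant if its two bits differ. If fewer than $k$ pairs are discordant, the gate has value $u=0$. Otherwise $u\in\{-1,1\}$ is the product of the differences within the discordant pairs.

A pair is discordant with probability at least $\alpha$, so the Chernoff bound gives $\mathbb P(u=0)\le e^{-\alpha L/8}$. Moreover, $u^{<k}=0$ at every bias. To see this, condition on the set of discordant pairs. If there are at least $k$ of them, any set of fewer than $k$ bits misses one. Swapping the bits of that pair preserves the measure and negates $u$.

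**Coins.** Divide $I$ into $L$ equal intervals $I_1,\dots,I_L$. Call an interval *usable* if it contains a $K$-generic point, with $K$ from Lemma C.2. The other intervals have total length at most $\delta/2$.

Choose $m=\lceil C_1\sqrt{\log d}\rceil$, with $C_1$ large enough that Lemma E.1 gives a mean of magnitude at most $1/L$. For each usable $I_j$, take such a coin $\gamma_j$ at a generic point of $I_j$. Choose the other coins arbitrarily. Since $|\frac{d}{dp}\mathbb E_p\gamma_j|\le2m$,

$$|\mathbb E_p\gamma_j|\le\frac{2m+1}L\le\tfrac12d^{-1/4}\qquad(p\in I_j,\ I_j\text{ usable}).$$

Let $\Gamma_j$ be a product of $M=\lfloor d/(2m)\rfloor\ge2k$ copies of $\gamma_j$.

**The tree.** Use gates $u_1,\dots,u_L$ and the functions $\Gamma_1,\dots,\Gamma_L$, all on disjoint bits. Define

$$f_{L+1}=1,\qquad f_j=(1-u_j^2)\,\Gamma_j+u_jf_{j+1},\qquad f=f_1.$$

To evaluate $f$, read gates until one is zero, and then read only that gate's $\Gamma_j$. The depth is at most $2L^2+Mm\le d$. There are at most $d^2$ latent bits, so $b\ge\sqrt n$.

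**Hardness on each interval.** Let $p$ lie in a usable $I_j$. Put

$$v=u_1\cdots u_{j-1},\qquad h=f\,\mathbf 1\{v=0\},\qquad g=f_j.$$

Then $f=h+vg$, and $h$ and $v$ involve only gates and coins with index below $j$. Also $\mathbb E|h|\le Le^{-\alpha L/8}\le0.01$.

The term $u_jf_{j+1}$ has no coefficient of degree below $k$. Applying (6) to the other term gives, for small $c$,

$$\|g^{<k}\|_2\le d^{-M/8}\le\tau_0/2,\qquad\text{where }\tau_0=e^{-cd\sqrt{\log d}}.$$

An oracle of tolerance $\tau_0$ is legal for every $\tau\ge\tau_0$. We have $k\ge\alpha\sqrt d/5$. The assumption $\log n\ge d^{2/3}$ gives $\tau_0^{-2}\le n^{c\sqrt d}$. By Lemma F.1, the error is at least $0.49$ except with probability

$$8\,n^{(2c-\alpha/10)\sqrt d}\le\delta/200,$$

provided $c\le\alpha/40$ and $d$ is large.

**One target for most biases.** The random placement does not depend on $p$. By Fubini's theorem, there is one placement for which the probability of error below $0.49$ has integral at most $\delta/200$ over the usable intervals. Within these intervals, that probability exceeds $0.01$ on a set of measure at most $\delta/2$. Adding the unusable intervals proves the theorem. □

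### F.3 Proof of Theorem 3.4

We first build a small tree that is almost fair throughout $I$. Read bits in order, keeping at most one undecided string of each Hamming weight. After extending all undecided strings by one bit, each weight occurs at most twice. Whenever it occurs twice, make the two strings leaves with opposite labels. Their contributions to the mean cancel at every bias.

After $D$ levels, label the remaining strings $1$. The resulting tree $\gamma$ has at most $D^2+1$ leaves, and

$$|\mathbb E_p\gamma|\le(D+1)(1-\alpha)^D\qquad(p\in I).$$

Choose $D=\Theta(\log n)$ so that the right side is at most $1/(2n)$, and set

$$k=\Big\lfloor\frac{\log n}{2\log(D^2+1)}\Big\rfloor=\Theta\Big(\frac{\log n}{\log\log n}\Big).$$

Let $f$ be a product of $2k$ copies of $\gamma$. It has a tree with at most $n$ leaves and uses $2kD$ bits, so $b\ge\sqrt n$. By (6), $\|f^{<k}\|_2\le n^{-k}$ at every bias in $I$.

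Apply Lemma F.1 with $h=0$, $v=1$, $\tau=n^{-k/8}$ and $q\le n^{k/8}$. The exceptional probability is at most $8n^{-k/8}$. The proof of that lemma treats each query separately, so it also allows each query its own bias. The averaging argument at the end of F.2 fixes the target. □

## G PROOF OF THEOREM 3.5

**Part (a).** Define $W_{\rho,U}(t)=\partial_UF_\rho(t\pi)$. Identity (1) becomes

$$W'_{\rho,U}=\sum_i\pi_iW_{\rho,U\cup\{i\}}.$$

Equation (2) holds with bias $t\pi_i$ at coordinate $i$. The values at zero are unchanged. Hence the proofs of Lemma B.2 and of the bound $|\mathcal S|\le8^d$ still apply.

The polynomial $B^dW_{\rho,U}$ has integer coefficients. If it is nonzero and has no root within $e^{-\ell}$ of $t$, factoring it over $\mathbb C$ gives

$$|W_{\rho,U}(t)|\ge B^{-d}e^{-d\ell}.$$

Cell probabilities are still nonnegative polynomials in $t\in[0,1]$, of degree at most $\Lambda$, that sum to one. Appendix D therefore applies with $\alpha=3/16$ and $\lambda=B^{-d}e^{-d\ell}$. Genericity is not needed.

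**Part (b).** Use the tree of F.2 with $\alpha=3/16$, and divide $[3/4,1]$ into $L$ equal intervals. Give all gate bins and all unused coordinates one common admissible base bias.

For each $j$, choose $t_j\in I_j$ and a multiple $\pi^{(j)}$ of $1/d$ within $1/d$ of $1/(2t_j)$. For large $d$ it lies in $[1/4,3/4]$. Give the bins of $\Gamma_j$ this base bias. Take $\gamma_j(z)=2z-1$ on a single bit, and $M=\lfloor d/2\rfloor$. For every $t\in I_j$,

$$|\mathbb E\gamma_j|=|2t\pi^{(j)}-1|\le\frac3{8L}+\frac2d\le\frac1L.$$

By (6), for small $c$,

$$\|g^{<k}\|_2\le(2/L)^{M/2}\le\tfrac12d^{-cd}.$$

The assumption $\log n\ge d^{2/3}$ still gives $d^{2cd}\le n^{c\sqrt d}$. The rest of F.2 applies with $\tau_0=d^{-cd}$ and every interval usable.

A successful learner thus has $q>n^{c\sqrt d}$ or $\tau<d^{-cd}$. Taking $\tau\le1$ without loss of generality, either case gives $q/\tau^2\ge d^{2cd}$. Part (a) gives $q/\tau^2\le n\,d^{O(d)}$ for $B=d$ and constant $\varepsilon$. At $d=\Theta(\log n)$, both bounds are $n^{\Theta(\log\log n)}$. □
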